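\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{amsthm,thm-restate}
\usepackage{fullpage,framed,xspace,booktabs,tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\CSO}{\textsc{Correlation Subgraph Optimisation}\xspace}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Move}{Move}
\DeclareMathOperator{\Tie}{Tie}
\DeclareMathOperator{\Mix}{Mix}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{The approximability of optimal subgraphs to represent spatial correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\CSO asks which edges of a vertex-weighted graph should be kept in order to represent the spatial correlation in areal data. Enright, Lee, Meeks, Pettersson and Sylvester proved that it is NP-hard on planar graphs of unbounded degree. They asked whether it remains hard when the degree is bounded, and how well it can be approximated. We show that it is NP-hard on connected planar bipartite graphs of maximum degree three, with weights from a fixed set of eight integers; maximum degree two is known to be tractable. We then determine, assuming P $\neq$ NP, how small an additive error can be guaranteed in polynomial time on $n$-vertex graphs. For maximum degree three the answer is $\Theta(n)$. For planar graphs, and for every fixed maximum degree of at least four, error $2n\ln n+O(n)$ is achievable, while for any fixed $\eps>0$ error $(2-\eps)n\ln n$ is not, even on planar bipartite graphs of maximum degree four. For arbitrary graphs, error $3n\ln n+O(n)$ is achievable and error $(3-\eps)n\ln n$ is not.
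\end{abstract}

\section{Introduction}

Disease counts and similar data are usually recorded for each of a number of regions. Statistical models for such data take as input a graph whose vertices are the regions and whose edges join regions believed to be correlated. The customary choice is to join two regions whenever they have a common border, although the data may change abruptly across some borders. Lee, Meeks and Pettersson~\cite{LMP} showed that inference can be improved by first discarding some edges. They select the edges to keep by maximising a score derived from a conditional autoregressive model (see Section~\ref{sec:problem}). This score favours large degrees, and penalises vertices whose value is far from the mean value of their neighbours. They search for a good subgraph with a heuristic that has no performance guarantee.

The complexity of this problem, \CSO, was studied by Enright, Lee, Meeks, Pettersson and Sylvester~\cite{ELMPS}. Their main theorem is that it has no polynomial-time algorithm on planar graphs unless P = NP. The reduction uses vertices whose degree grows polynomially with the size of the input. At bounded degree they prove hardness for a simplified objective, the sum of the neighbourhood discrepancies, on planar graphs of maximum degree five. They also give exact algorithms for two settings: bounded treewidth together with bounded degree, and maximum degree three with few deleted edges. Maximum degree three is of particular interest because it arises when the study region is triangulated. They leave open whether the full problem is hard at any bounded degree, and what guarantees an approximation algorithm can offer. We know of no subsequent progress on either question.

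\subsection{Our contribution}

We answer both questions. First, we prove that \CSO is NP-hard on connected planar bipartite graphs of maximum degree three, even when the weights come from a fixed set of eight integers. The degree bound is best possible unless P = NP: graphs of maximum degree two have treewidth at most two, so the algorithm of~\cite[Theorem 5.1]{ELMPS} handles them in polynomial time.

Secondly, we give lower and upper bounds on the additive error of polynomial-time algorithms. These are collected in Table~\ref{tab:results}. For maximum degree three they agree up to a constant factor, although our linear lower bound does not use planar graphs. For maximum degree four the best error jumps from order $n$ to order $n\ln n$. Here, and also for planar graphs and for arbitrary graphs, we find the exact leading constant.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
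Input graphs & Not achievable & Achievable & Theorems\\
\midrule
planar, maximum degree $3$ & $n^{1-\eps}$ & $7n$ & \ref{thm:hard3}, \ref{thm:alg3}\\
maximum degree $3$ & $cn$ & $7n$ & \ref{thm:hard3}, \ref{thm:alg3}\\
maximum degree at most a fixed $\Delta\ge4$ & $(2-\eps)n\ln n$ & $2n\ln n+O(n)$ & \ref{thm:hard4}, \ref{thm:alg}\\
planar & $(2-\eps)n\ln n$ & $2n\ln n+O(n)$ & \ref{thm:hard4}, \ref{thm:alg}\\
arbitrary & $(3-\eps)n\ln n$ & $3n\ln n+O(n)$ & \ref{thm:hard4}, \ref{thm:alg}\\
\bottomrule
\end{tabular}
\caption{Additive error in polynomial time. The lower bounds assume P $\neq$ NP and hold for every fixed $\eps>0$; $c>0$ is an absolute constant.}\label{tab:results}
\end{table}

Some of our tools come from earlier work. As in~\cite{ELMPS}, we use leaves to force edges into the solution, and we encode constraints by asking a vertex to have the mean weight of its neighbours. The reduction for degree four passes through a planar \emph{all-or-nothing flow} problem, in which each arc is either unused or saturated. Planar problems of this kind were shown to be hard by Jansen et al.~\cite{JKKLMS} and, with capacities one and two, by Bodlaender and Szil\'agyi~\cite{BS}. We construct the networks we need directly, borrowing from~\cite{DLP,JKKLMS} the observation that arcs of different capacities can cross without interfering. The analysis of our general algorithm uses a standard bound on the spectral gap of a graph~\cite{Chung}.

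\subsection{Paper outline}

Section~\ref{sec:background} defines the problem and our measure of error. Section~\ref{sec:three} proves hardness for maximum degree three, and Section~\ref{sec:four} proves the stronger lower bounds for larger degrees. The two approximation algorithms are in Section~\ref{sec:algs}. Section~\ref{sec:conclusion} discusses what remains open.

\section{Background}\label{sec:background}

\subsection{Notation and definitions}

We write $[k]=\{1,\dots,k\}$. The input graph $G=(V,E)$ is simple, has no isolated vertices, and has $n$ vertices and $m$ edges. Each vertex $v$ has a \emph{weight} $f(v)\in\mathbb{Q}$. The neighbourhood and degree of $v$ in a subgraph $H$ are $N_H(v)$ and $d_H(v)$. Following~\cite{ELMPS}, we call $H$ \emph{valid} if it is spanning and has no isolated vertices. For valid $H$, the \emph{residual} and \emph{cost} of $v$ are
\[
r_H(v)=\sum_{u\in N_H(v)}\bigl(f(u)-f(v)\bigr),\qquad
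\cost_H(v)=\frac{r_H(v)^2}{d_H(v)}=d_H(v)\left(f(v)-\frac{\sum_{u\in N_H(v)}f(u)}{d_H(v)}\right)^2 .
\]
We say that $v$ is \emph{balanced} if $r_H(v)=0$. The \emph{penalty} of $H$ is $P(H)=\sum_{v}\cost_H(v)$, and its \emph{degree term} is $D(H)=\sum_v\ln d_H(v)$.

\subsection{The optimisation problem}\label{sec:problem}

In this notation, the problem of~\cite{ELMPS,LMP} reads as follows.

\begin{framed}
\noindent\textbf{\CSO}\\
\textit{Input:} An $n$-vertex graph $G=(V,E)$ and weights $f:V\to\mathbb{Q}$.\\
\textit{Task:} Find $\opt(G,f)$, the maximum of $\score(H,f):=D(H)-n\ln P(H)$ over valid subgraphs $H$.
\end{framed}

If $P(H)=0$ we take the score to be $+\infty$. A valid subgraph of zero penalty can be found in linear time whenever one exists~\cite[Section 4.2]{ELMPS}. Our algorithms begin with this test, so in analysing them we assume that every valid subgraph has positive penalty. Scores can then be compared exactly in polynomial time, since $e^{\score(H,f)}$ is a rational number with polynomially many bits.

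\subsection{How to measure approximation}

Multiplying every weight by $\lambda>0$ subtracts $2n\ln\lambda$ from every score. Ratios of scores therefore depend on the units of measurement, whereas differences do not. We say that an algorithm has \emph{error} $\alpha$ if it always returns a valid subgraph of score at least $\opt(G,f)-\alpha$. Equivalently, it approximates the positive quantity $e^{\score(H,f)/n}$ within a factor $e^{\alpha/n}$. On this scale, the three upper bounds in Table~\ref{tab:results} are the factors $O(1)$, $O(n^2)$ and $O(n^3)$.

Each of our reductions produces a pair $(G,f)$ and numbers $Y$ and $Z$ such that $\opt(G,f)\ge Y$ for yes-instances and $\opt(G,f)\le Z$ for no-instances. The number $e^Z$ is rational and computable in polynomial time. We call $Y-Z$ the \emph{gap}. An algorithm whose error is smaller than the gap returns a score above $Z$ precisely on yes-instances, and so decides the original problem. The same argument rules out computing the value $\opt(G,f)$, and it applies even if the error is only guaranteed for sufficiently large $n$.

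\section{Hardness on planar graphs with maximum degree three}\label{sec:three}

Let $W=\{0,3,5,\pm20,\pm40,120\}$. This section is devoted to the following result.

\begin{restatable}{theorem}{thmhardthree}\label{thm:hard3}
Suppose that P $\neq$ NP, and consider \CSO on bipartite graphs of maximum degree three with weights in $W$.
\begin{enumerate}
\item[(i)] There is no polynomial-time algorithm that solves the problem exactly, or with error $n^{1-\eps}$ for any fixed $\eps\in(0,1)$, even if the graph is also connected and planar.
\item[(ii)] Without the restrictions in (i), there is a constant $c>0$ such that no polynomial-time algorithm has error $cn$.
\end{enumerate}
\end{restatable}

We reduce from the following problem, where $\tau(\Gamma)$ is the size of a smallest vertex cover of $\Gamma$.

\begin{framed}
\noindent\textbf{\textsc{Cubic Vertex Cover}}\\
\textit{Input:} A $3$-regular graph $\Gamma$ on $N$ vertices and an integer $k\ge0$.\\
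\textit{Question:} Is $\tau(\Gamma)\le k$?
\end{framed}

This is NP-hard even when $\Gamma$ is planar and $2$-connected~\cite{Mohar}. For general cubic graphs, there is a rational constant $\eta\in(0,1)$ for which it is NP-hard to distinguish $\tau(\Gamma)\le k$ from $\tau(\Gamma)\ge k+\eta N$~\cite{AK,CC}.\footnote{It is enough to know this for maximum degree three. While some vertex has smaller degree, join it to the degree-two vertex of a new copy of $K_4$ with one edge subdivided. Each step adds five vertices and increases $\tau$ by exactly three.}

For each vertex $x$ of $\Gamma$, the graph $G$ contains the $21$-vertex gadget shown in Figure~\ref{fig:gadget}. It consists of a cycle
\[
b_1\,p_1\,t_1\,z_1\,b_2\,p_2\,t_2\,z_2\,b_3\,p_3\,t_3\,z_3
\]
and nine leaves. For each $j\in[3]$:
\begin{itemize}
\item $t_j$ has weight $20$ and a leaf of weight $40$;
\item $b_j$ has weight $-20$ and a leaf of weight $-40$;
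\item $z_j$ has weight $0$ and a leaf of weight $5$;
\item $p_j$, which we call a \emph{port}, has weight $0$.
\end{itemize}
For each edge $e=xy$ of $\Gamma$ we add a vertex $u_e$ of weight $3$, and join it to a port of $x$ and a port of $y$. We call these edges \emph{links}, and arrange that every port receives exactly one. So far there are $45N/2$ vertices. Finally, we add a path $Q$ on $\ell\ge2$ vertices of weight $120$, where $\ell$ will be chosen later. One end $y_0$ of $Q$ is joined by an edge, the \emph{bridge}, to a vertex of weight $40$ in the gadget of some vertex $x_0$. The purpose of $Q$ is to increase $n$, so that the penalty outweighs the degree term.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=7mm,inner sep=0pt,font=\footnotesize}]
\foreach \j in {0,1,2}{
 \node[v] (b\j) at ({120*\j}:1.9) {$-20$};
 \node[v] (p\j) at ({120*\j+30}:1.9) {$0$};
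 \node[v] (t\j) at ({120*\j+60}:1.9) {$20$};
 \node[v] (z\j) at ({120*\j+90}:1.9) {$0$};
 \node[v] (bb\j) at ({120*\j}:3) {$-40$};
 \node[v,dashed] (pp\j) at ({120*\j+30}:3.2) {$3$};
 \node[v] (tt\j) at ({120*\j+60}:3) {$40$};
 \node[v] (zz\j) at ({120*\j+90}:3) {$5$};
 \draw[thick] (b\j)--(p\j)--(t\j)--(z\j) (b\j)--(bb\j) (t\j)--(tt\j) (z\j)--(zz\j);
 \draw[thick,dashed] (p\j)--(pp\j);
}
\draw[thick] (z0)--(b1) (z1)--(b2) (z2)--(b0);
\end{tikzpicture}
\caption{A vertex gadget with its weights. The links and the vertices $u_e$ are dashed.}\label{fig:gadget}
\end{figure}

The graph $G$ has maximum degree three. It is bipartite, because the ports of a gadget lie at even distances on its cycle and each $u_e$ is adjacent only to ports. If $\Gamma$ is connected and planar then so is $G$: draw each gadget in place of its vertex, reflecting it if necessary so that the three ports appear in the required order.

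Let $H$ be a valid subgraph. The \emph{charge} of $x\in V(\Gamma)$ is the total cost of the $21$ vertices of its gadget, plus $9$ for each link of $H$ at this gadget. To the charge of $x_0$ we also add $\cost_H(y_0)$. We have $\cost_H(u_e)=9d_H(u_e)$, and the vertices of $Q$ other than $y_0$ have cost zero. Hence the charges sum to $P(H)$.

Now suppose that $H$ does not contain a bridge at the gadget of $x$. We call $x$ \emph{selected} if the cycle edges of its gadget that lie in $H$ are exactly the six incident with $z_1,z_2,z_3$. We call it \emph{unselected} if they are exactly the other six.

\begin{lemma}\label{lem:charge}
A selected vertex has charge $2554$. An unselected vertex whose gadget has $i$ links in $H$ has charge $2550+12i$. Every other vertex of $\Gamma$ has charge greater than $2554$.
\end{lemma}
\begin{proof}
If the bridge is in $H$ then the charge of $x_0$ is at least $\cost_H(y_0)\ge80^2/2=3200$. Consider a gadget at which $H$ has no bridge. By validity all nine leaf edges are in $H$, and the leaves have total cost $6\cdot20^2+3\cdot5^2=2475$.

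If $x$ is selected or unselected, each $t_j$ and $b_j$ has exactly one cycle edge and is balanced. If $x$ is selected, each $z_j$ has cost $25/3$. Each port must keep its link, and so has cost $9$. The charge is $2475+25+3(9+9)=2554$. If $x$ is unselected, each $z_j$ has cost $25$. A port has cost $3$ if it keeps its link and cost $0$ otherwise. The charge is $2475+75+i(3+9)=2550+12i$.

If every $t_j$ and $b_j$ has exactly one cycle edge in $H$, and every $p_j$ and $z_j$ has zero or two, then following the cycle shows that $x$ is selected or unselected. There are thus two remaining possibilities. Either some $t_j$ or $b_j$ has zero or two cycle edges, and so has cost at least $20^2/3$; or some $p_j$ or $z_j$ has exactly one, and so has cost at least $15^2/2$. In both cases the charge exceeds $2475+112>2554$.
\end{proof}

\begin{lemma}\label{lem:vc}
The minimum penalty of a valid subgraph is $2550N+4\tau(\Gamma)$, and it is attained by a subgraph containing $Q$.
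\end{lemma}
\begin{proof}
Let $H$ be valid. No $u_e$ is isolated, so the vertices whose gadgets have a link in $H$ form a vertex cover of $\Gamma$. By Lemma~\ref{lem:charge} each of these has charge at least $2554$, and every other vertex has charge at least $2550$. This gives the lower bound.

Conversely, take a minimum vertex cover. Make its vertices selected and keep their links; make all other vertices unselected and delete their links. Keep $Q$ and the leaf edges of all gadgets, and delete the bridge. The resulting subgraph is valid and has the stated penalty.
\end{proof}

\begin{lemma}\label{lem:gap3}
Let $\kappa>0$ be rational, with $k+\kappa\le N$. Between the cases $\tau(\Gamma)\le k$ and $\tau(\Gamma)\ge k+\kappa$, the construction has gap at least
\[
\frac{\kappa n}{640N}-25N .
\]
\end{lemma}
\begin{proof}
A valid subgraph containing $Q$ has degree term at least $(\ell-2)\ln2$. Since $N\ge4$, every valid subgraph has degree term at most $(\ell-1)\ln2+\frac{45}{2}N\ln3\le(\ell-2)\ln2+25N$. By Lemma~\ref{lem:vc} we may take
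\begin{align*}
Y&=(\ell-2)\ln2-n\ln(2550N+4k),\\
Z&=(\ell-1)\ln2+\tfrac{45}{2}N\ln3-n\ln(2550N+4k+4\kappa).
\end{align*}
The inequality $\ln(b/a)\ge(b-a)/b$ now gives $Y-Z\ge 4\kappa n/(2554N)-25N$, which implies the claim.
\end{proof}

It remains to choose the length of $Q$.

\thmhardthree*
\begin{proof}
In both parts we may assume that $N$ is large, and that $k+\kappa\le N$ for the value of $\kappa$ used, since otherwise the no-case cannot occur.

For (i), let $\Gamma$ be planar and $2$-connected, take $\kappa=1$, and choose $\ell$ so that $n=N^{\lceil3/\eps\rceil}$. Then $n^{1-\eps}\le n/N^3$ and $25N\le25n/N^2$. For large $N$ the gap in Lemma~\ref{lem:gap3} therefore exceeds $n^{1-\eps}$.

For (ii), take $\kappa=\eta N$ and choose $\ell$ so that $n=\lceil32000/\eta\rceil N$. The gap is at least $\eta n/640-\eta n/1280=\eta n/1280$, so any positive $c<\eta/1280$ will do.
\end{proof}

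\section{Hardness of approximation for larger degrees}\label{sec:four}

Allowing one more edge at each vertex leads to a gap of larger order.

\begin{restatable}{theorem}{thmhardfour}\label{thm:hard4}
Fix $\eps\in(0,1)$. Unless P = NP, no polynomial-time algorithm for \CSO has
\begin{enumerate}
\item[(i)] error $(2-\eps)n\ln n$ on connected planar bipartite graphs of maximum degree four, or
\item[(ii)] error $(3-\eps)n\ln n$ on connected graphs.
\end{enumerate}
Both statements hold even for integer weights of absolute value $O(n^2)$.
\end{restatable}

Think of each retained edge as carrying a flow, equal to the difference of the weights of its ends, towards its heavier end. A vertex is balanced exactly when this flow is conserved there. We will force flow through a long chain of copies of one gadget. For a yes-instance the flow crosses the whole chain at no cost, whereas for a no-instance every copy has cost bounded away from zero. The flow must still be created and absorbed at the ends of the chain, and we make this cheap by spreading it over many vertices.

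\subsection{A token problem}

We start from a problem shown to be NP-complete by Karp~\cite{Karp}.

\begin{framed}
\noindent\textbf{\textsc{Exact Cover}}\\
\textit{Input:} Non-empty sets $S_1,\dots,S_k$ whose union is $[U]$, where $U\ge2$.\\
\textit{Question:} Do some of these sets form a partition of $[U]$?
\end{framed}

Consider $w$ parallel \emph{tracks}, each holding at most one token. A \emph{configuration} is the set $X\subseteq[w]$ of occupied tracks. A \emph{program} is a sequence of operations of the following two kinds.
\begin{itemize}
\item $\Move(i,j)$, where $|i-j|=1$. This may leave $X$ unchanged. If $i\in X$ and $j\notin X$, it may instead move the token from $i$ to $j$.
\item $\Tie(i,i+1)$. This leaves $X$ unchanged, and can be passed only if $X$ contains both or neither of $i$ and $i+1$.
\end{itemize}
A \emph{run} of a program of length $T$ is a sequence $X_0,\dots,X_T$ such that, for each $t$, the $t$th operation can take $X_{t-1}$ to $X_t$.

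\begin{lemma}\label{lem:tokens}
Given an instance of \textsc{Exact Cover}, we can compute in polynomial time a number of tracks $w\ge2$, a program $\Pi$ containing every possible move, and a non-empty set $J\subseteq[w]$, such that $\Pi$ has a run from $J$ to $J$ if and only if an exact cover exists.
\end{lemma}
\begin{proof}
For an interval $I$ of tracks, let $\Tie(I)$ tie each consecutive pair in $I$. It can be passed exactly when $I$ is full or empty. Let $\Mix(I)$ consist of $|I|^2$ repetitions of the list of all moves within $I$. Any rearrangement of the tokens in $I$ needs at most $|I|^2$ moves, so the possible effects of $\Mix(I)$ are exactly these rearrangements.

For each $i\in[k]$ and each $e\in S_i$, create a \emph{block} of $e$ consecutive tracks. Lay out the blocks side by side, with those belonging to the same set next to each other; this determines $w$. The program has four stages.
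\begin{enumerate}
\item Apply $\Mix([w])$.
\item For each $i$, tie the interval formed by the blocks of $S_i$.
\item Sort the blocks by length, using bubble sort. To exchange a block of length $a$ with the following block, of length $b\neq a$, mix the interval that they occupy, then tie its first $b$ tracks, and then tie its last $a$ tracks. These two subintervals are the new positions of the blocks.
\item For each $e\in[U]$, the blocks of length $e$ now occupy an interval $I_e$. Apply $\Mix(I_e)$.
\end{enumerate}
Let $J$ consist of the first $e$ tracks of $I_e$, for all $e\in[U]$. The construction has polynomial size.

After stage 2, the blocks of each set are all full or all empty; in the first case we call the set \emph{chosen}. Consider an exchange in stage 3 before which both blocks are full or empty. The number of tokens in their interval is one of the four distinct values $0,a,b,a+b$. Hence exactly one rearrangement passes the two ties, namely the one in which each block keeps its status. By induction, after stage 3 the number of tokens in $I_e$ is $e$ times the number of chosen sets containing $e$. Stage 4 can therefore end at $J$ if and only if the chosen sets partition $[U]$.

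Thus a run from $J$ to $J$ yields an exact cover. Conversely, the blocks of an exact cover contain $\sum_{e\in[U]}e=|J|$ tracks. Starting from $J$, stage 1 can fill precisely these blocks, and the run can then be completed to end at $J$.
\end{proof}

\subsection{The chain construction}

Let $\Pi$ and $J$ be as in Lemma~\ref{lem:tokens}, and let $T$ be the length of $\Pi$. We first build a gadget $B$. Its \emph{nodes} are:
\begin{itemize}
\item $p_{t,i}$, of weight $12t$, for $0\le t\le T$ and $i\in[w]$;
\item $a_t$ and $b_t$, of weights $12t-8$ and $12t-4$ respectively, for $t\in[T]$.
\end{itemize}
An \emph{arc} $y\to z$ of \emph{capacity} $\gamma\in\{1,2\}$ is a path from $y$ to $z$ with $(f(z)-f(y))/\gamma$ edges and new internal vertices, along which the weight increases by $\gamma$ at each step. For each $t\in[T]$ we add the following arcs, of capacity one unless stated otherwise.
\begin{itemize}
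\item If operation $t$ is $\Move(i,j)$: the arcs $p_{t-1,i}\to a_t\to p_{t,i}$, the arcs $p_{t-1,j}\to b_t\to p_{t,j}$, and $a_t\to b_t$.
\item If operation $t$ is $\Tie(i,i+1)$: the arcs $p_{t-1,j}\to a_t$ and $b_t\to p_{t,j}$ for $j\in\{i,i+1\}$, and an arc $a_t\to b_t$ of capacity two.
\item For every track $i$ not involved in operation $t$: the arc $p_{t-1,i}\to p_{t,i}$.
\end{itemize}
The \emph{terminals} are the nodes $p_{0,i}$ and $p_{T,i}$ with $i\in J$. To every other vertex created so far, including the internal vertices of arcs, we attach a leaf of the same weight. This completes $B$. Write $s=|V(B)|$, and note that $2|J|\le s$.

Let $L$ and $q$ be positive integers, and put $M=Lq$. Take copies $B_1,\dots,B_M$ of $B$, and add $12T(h-1)$ to all weights in $B_h$. For $h<M$ and $i\in J$, identify $p_{T,i}$ in $B_h$ with $p_{0,i}$ in $B_{h+1}$. This leaves $|J|$ unidentified terminals at each end of the chain. We obtain $G$ by attaching a \emph{tail} to each such terminal $y_0$, as follows. Let $\sigma=-1$ at the start of the chain and $\sigma=1$ at its end.
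\begin{itemize}
\item Add a path $y_0y_1\dots y_L$, with $f(y_j)=f(y_{j-1})+\sigma(L-j+1)/L$ for $j\in[L]$.
\item For each $j\in[L]$, add a clique on $q$ new vertices, each adjacent to $y_j$ and of weight $f(y_j)+\sigma/M$.
\end{itemize}
Every terminal now has exactly two neighbours, whose weights differ from its own by $+1$ and $-1$. Every vertex of the chain has degree at most four. Also
\begin{equation}\label{eq:size}
M\le n\le sM+2|J|L(q+1)\le3sM .
\end{equation}

\begin{lemma}\label{lem:structure}
The graph $G$ is connected. If $q=1$, it is planar and bipartite and has maximum degree four.
\end{lemma}
\begin{proof}
In $B$, the nodes on any one track lie in the same component, and adjacent tracks are joined because $\Pi$ contains every move. As $J\neq\emptyset$, it follows that $G$ is connected. Draw the tracks as horizontal lines, with the copies of $B$ from left to right. Each operation involves only two adjacent tracks and can be drawn without crossings, so the chain is planar. Every arc has an even number of edges, so the chain is bipartite, with all nodes in one class. When $q=1$ the tails are trees of maximum degree at most three.
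\end{proof}

\begin{lemma}\label{lem:no}
If there is no exact cover, then $P(H)\ge M/8$ for every valid subgraph $H$.
\end{lemma}
\begin{proof}
Suppose that every vertex of some copy $B_h$ is balanced in $H$. The added leaves contribute nothing to any residual. Balance at the internal vertices of an arc thus means that $H$ contains all of its edges or none; in the first case we call the arc \emph{used}. At a non-terminal node, the used incoming arcs and the used outgoing arcs have the same total capacity. A terminal is balanced and not isolated, so it keeps both of its edges.

Let $X_t$ be the set of tracks $i$ for which an arc of $B_h$ at $p_{t,i}$ is used. By the above, $X_0=X_T=J$, and for $0<t<T$ the two arcs at $p_{t,i}$ are both used or both unused. Fix $t\in[T]$. Let $x$ and $x'$ be the indicator vectors of $X_{t-1}$ and $X_t$, and let $\xi\in\{0,1\}$ indicate whether $a_t\to b_t$ is used. The vectors agree on the tracks not involved in operation $t$. Balance at $a_t$ and $b_t$ says that
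\begin{equation}\label{eq:balance}
\begin{aligned}
&x_i=x_i'+\xi\quad\text{and}\quad x_j+\xi=x_j' &&\text{for }\Move(i,j),\\
&x_i+x_{i+1}=2\xi=x'_i+x'_{i+1} &&\text{for }\Tie(i,i+1).
\end{aligned}
\end{equation}
The $0$--$1$ solutions of these equations are exactly the transitions that the operation allows. So $X_0,\dots,X_T$ is a run from $J$ to $J$, contrary to Lemma~\ref{lem:tokens}.

Each copy therefore contains an unbalanced vertex. This vertex and its neighbours have integer weights, and its degree is at most four, so its cost is at least $1/4$. No vertex lies in more than two copies, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:yes}
If there is an exact cover, then some valid subgraph $H$ has $P(H)\le s/(Mq)$ and $D(H)\ge D(G)-n\ln4$.
\end{lemma}
\begin{proof}
Take a run $X_0,\dots,X_T$ from $J$ to $J$. In every copy, keep the arcs at $p_{t,i}$ exactly when $i\in X_t$, and keep $a_t\to b_t$ exactly when \eqref{eq:balance} holds with $\xi=1$. Keep all leaf edges and all edges of the tails. The resulting subgraph $H$ is valid, and every vertex of the chain is balanced. For $j\in[L]$, the vertex $y_j$ of a tail has residual
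\[
\sigma\left(-\frac{L-j+1}{L}+\frac{L-j}{L}+\frac{q}{M}\right)=0,
\]
where the middle term vanishes for $j=L$. Each of the $2|J|M$ clique vertices has degree $q$ and residual $-\sigma/M$. Hence $P(H)=2|J|M/(M^2q)\le s/(Mq)$. Finally, only vertices of the chain lose edges, and these have degree at most four in $G$.
\end{proof}

Taking long thin tails, or short dense ones, now gives the two parts of the theorem.

\thmhardfour*
\begin{proof}
Every valid subgraph has degree term at most $D(G)$. By Lemmas~\ref{lem:no} and~\ref{lem:yes} we may take $Y=D(G)-n\ln(4s/(Mq))$ and $Z=D(G)-n\ln(M/8)$, so the gap is $n\ln\bigl(M^2q/(32s)\bigr)$. By \eqref{eq:size}, this is at least
\begin{equation}\label{eq:gap}
n\ln\frac{n^2}{288s^3}\quad\text{if }(L,q)=(M,1),\qquad\qquad
n\ln\frac{n^3}{864s^4}\quad\text{if }(L,q)=(1,M).
\end{equation}
Set $M=(1000s^4)^{\lceil1/\eps\rceil}$. The construction takes polynomial time, and $n^\eps\ge M^\eps\ge1000s^4$. The two gaps thus exceed $(2-\eps)n\ln n$ and $(3-\eps)n\ln n$ respectively, and Lemma~\ref{lem:structure} gives the required properties of $G$. All weights have absolute value at most $12TM+L+1=O(n)$. Multiplying them by $M$ makes them integers of absolute value $O(n^2)$ without changing the gap.
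\end{proof}

The Exponential Time Hypothesis~\cite{IP} implies that $3$-SAT on $k$ variables cannot be solved in time $2^{o(k)}$. Under this assumption the lower-order term can be reduced.

\begin{cor}
If the Exponential Time Hypothesis holds, there is a constant $C$ such that no polynomial-time algorithm has error $2n\ln n-Cn\ln\ln n$ on all sufficiently large planar graphs of maximum degree four.
\end{cor}
\begin{proof}
Reduce a $3$-SAT instance with $k$ variables to \textsc{Exact Cover} in polynomial time, so that $s=k^{O(1)}$. Apply the construction with $q=1$ and $M=2^{\lceil\sqrt k\rceil}$. Then $n=2^{\Theta(\sqrt k)}$ by \eqref{eq:size}, and so $\ln(288s^3)<C\ln\ln n$ for a suitable constant $C$ and all large $k$. By \eqref{eq:gap}, an algorithm with the stated error would decide the instance in time $2^{O(\sqrt k)}$.
\end{proof}

\section{Approximation algorithms}\label{sec:algs}

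We give two algorithms. The first applies to every graph and matches Theorem~\ref{thm:hard4}. The second is for maximum degree three, and shows that the degree bound in that theorem cannot be lowered. In both, $\omega(uv)=(f(u)-f(v))^2$ is the \emph{energy} of the edge $uv$.

\subsection{An algorithm for arbitrary graphs}

\begin{restatable}{theorem}{thmalg}\label{thm:alg}
\CSO has a polynomial-time algorithm with error $n\ln(24nm)$. This is at most $3n\ln n+O(n)$ for all graphs, and at most $2n\ln n+O(n)$ for planar graphs and for graphs of bounded degree.
\end{restatable}

The idea is to replace the penalty by the total energy $\En(H)=\sum_{e\in E(H)}\omega(e)$, in which no cancellation can occur. The second inequality below is a form of the usual bound on the spectral gap in terms of diameter and volume~\cite[Chapter 1]{Chung}; we include a proof.

\begin{lemma}\label{lem:energy}
Every valid subgraph $H$ satisfies $P(H)\le2\En(H)\le nm\,P(H)$.
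\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, $\cost_H(v)\le\sum_{u\in N_H(v)}\omega(uv)$. Summing over $v$ gives the first inequality.

For the second, let $C$ be a component of $H$, with total energy $\En_C$ and total cost $P_C$. Let its smallest and largest weights be $\mu-\Lambda/2$ and $\mu+\Lambda/2$. Applying Cauchy--Schwarz along a shortest path between vertices of these weights gives $\Lambda^2\le n\En_C$. Collecting the two terms contributed by each edge shows that $\En_C=-\sum_{v\in C}(f(v)-\mu)r_H(v)$. Hence
\[
\En_C^2\le\frac{\Lambda^2}{4}\Bigl(\sum_{v\in C}|r_H(v)|\Bigr)^2
\le\frac{\Lambda^2}{4}\Bigl(\sum_{v\in C}d_H(v)\Bigr)P_C
\le\frac{nm}{2}\,\En_CP_C .
\]
So $2\En_C\le nmP_C$, and we sum over the components.
\end{proof}

Given $\theta>0$, we define a valid subgraph $H_\theta$. Each vertex $v$ lists its incident edges in non-decreasing order of energy. Let $k_v$ be the largest $k\in[d_G(v)]$ such that the first $k$ edges have total energy at most $\theta$, and let $k_v=1$ if there is no such $k$. The vertex $v$ \emph{chooses} its first $k_v$ edges, and $H_\theta$ consists of the edges chosen by at least one endpoint.

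\begin{lemma}\label{lem:theta}
If $H$ is valid and $\En(H)\le n\theta\le2\En(H)$, then $\En(H_\theta)\le4\En(H)$ and $D(H_\theta)\ge D(H)-n\ln6$.
\end{lemma}
\begin{proof}
Let $\En_v$ be the total energy of the edges of $H$ at $v$, so that $\sum_v\En_v=2\En(H)$. Either the edges chosen by $v$ have total energy at most $\theta$, or $v$ chooses only an edge of least energy, which has energy at most $\En_v$. Thus $\En(H_\theta)\le n\theta+2\En(H)\le4\En(H)$.

Suppose that $d_H(v)>k_v$. The first $k_v+1$ edges in the list of $v$ have total energy greater than $\theta$, and their mean energy is at most that of the edges of $H$ at $v$. So $\En_v/d_H(v)\ge\theta/(k_v+1)\ge\theta/(2k_v)$. Whether or not $d_H(v)>k_v$, we therefore have $d_H(v)\le2k_v(1+\En_v/\theta)$. Since $k_v\le d_{H_\theta}(v)$, concavity of the logarithm gives
\[
D(H)\le D(H_\theta)+n\ln2+n\ln\Bigl(1+\frac{2\En(H)}{n\theta}\Bigr)\le D(H_\theta)+n\ln6 .\qedhere
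\]
\end{proof}

\thmalg*
\begin{proof}
The algorithm constructs $H_\theta$ for every $\theta=2^j\omega(e)/n$, where $e$ is an edge of positive energy and $0\le j\le\lceil\log_2m\rceil$. It returns the subgraph of largest score among these.

Let $H^*$ be optimal. Since $P(H^*)>0$ we have $\En(H^*)>0$. If $e$ is an edge of largest energy in $H^*$, then $\omega(e)\le\En(H^*)\le m\,\omega(e)$. So one of the values tried satisfies $\En(H^*)\le n\theta\le2\En(H^*)$. For this value, Lemmas~\ref{lem:energy} and~\ref{lem:theta} give
\[
P(H_\theta)\le2\En(H_\theta)\le8\En(H^*)\le4nm\,P(H^*)
\qquad\text{and}\qquad D(H_\theta)\ge D(H^*)-n\ln6 .
\]
The error is thus at most $n\ln(24nm)$. Finally, $m\le n^2/2$ always, and $m=O(n)$ in the two special cases.
\end{proof}

\subsection{Linear error in graphs with maximum degree three}

\begin{restatable}{theorem}{thmalgthree}\label{thm:alg3}
On graphs of maximum degree at most three, \CSO has a polynomial-time algorithm with error $n\ln576<7n$.
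\end{restatable}

Here the degree term lies between $0$ and $n\ln3$, so it is enough to minimise the penalty within a constant factor. We will show that, up to such a factor, one edge at each vertex of degree three can be treated independently of the other two. This leaves a problem on paths and cycles.

We first drop the requirement of validity. Let $E_v$ be the set of edges of $G$ at $v$. For $e=uv$ put $g_v(e)=f(u)-f(v)$, and let $\delta_v=\min_{e\in E_v}|g_v(e)|$. For $X\subseteq E_v$ and $F\subseteq E$ define
\[
\rho_v(X)=\begin{cases}\bigl|\sum_{e\in X}g_v(e)\bigr|&\text{if }X\ne\emptyset,\\ \delta_v&\text{if }X=\emptyset,\end{cases}
\qquad\qquad R(F)=\sum_{v\in V}\rho_v(F\cap E_v)^2 .
\]
Since all degrees are at most three, $R(E(H))\le3P(H)$ for every valid $H$.

\begin{lemma}\label{lem:repair}
Given $F\subseteq E$, we can find in polynomial time a valid subgraph $H$ with $P(H)\le2R(F)$.
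\end{lemma}
\begin{proof}
Let $I$ be the set of vertices that meet no edge of $F$. For each $v\in I$ pick an incident edge of energy $\delta_v^2$, and let $A$ be the set of edges picked. Then $A\cap F=\emptyset$, and $H=(V,F\cup A)$ is valid.

The residual $r_H(v)$ is a sum of at most $d_H(v)$ terms: a term $g_v(e)$ for each $e\in A\cap E_v$ and, if $v\notin I$, a single term of absolute value $\rho_v(F\cap E_v)$. By Cauchy--Schwarz, $\cost_H(v)$ is at most the sum of the squares of these terms. Hence
\[
P(H)\le\sum_{v\notin I}\rho_v(F\cap E_v)^2+2\sum_{e\in A}\omega(e)
\le\sum_{v\notin I}\rho_v(F\cap E_v)^2+2\sum_{v\in I}\delta_v^2\le2R(F).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:split}
Every vertex $v$ of degree three has an incident edge $e_v$ with the following property. If $X,X',X''\subseteq E_v$, and $X$ agrees with $X'$ on $E_v\setminus\{e_v\}$ and with $X''$ on $\{e_v\}$, then
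\[
\rho_v(X)\le4\max\{\rho_v(X'),\rho_v(X'')\}.
\]
\end{lemma}
\begin{proof}
Call a subset of $E_v$ \emph{light} if its value under $\rho_v$ is less than $\delta_v/2$. We claim that there is an edge $e_v$, with $|g_v(e_v)|\le3\delta_v/2$, that lies in every light set or in none.

If there is at most one light set, take an edge with $|g_v(e_v)|=\delta_v$. Suppose that there are at least two, so in particular $\delta_v>0$. A light set has at least two elements. The whole of $E_v$ and a pair cannot both be light, because their sums differ by at least $\delta_v$. Two of the three values of $g_v$ have the same sign, and this pair is not light. So there are exactly two light sets, and both are pairs. Let $e_v$ be their common edge. An edge attaining $\delta_v$ either equals $e_v$ or forms a light pair with it, so $|g_v(e_v)|\le3\delta_v/2$. This proves the claim.

The required inequality is clear if $X=X'$. Otherwise $X'$ and $X''$ disagree on $e_v$, so one of them is not light, and $\delta_v\le2\max\{\rho_v(X'),\rho_v(X'')\}$. Adding or removing $e_v$ changes $\rho_v$ by at most $|g_v(e_v)|$; this is also true for the sets $\emptyset$ and $\{e_v\}$, since $0\le\delta_v\le|g_v(e_v)|$. Therefore
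\[
\rho_v(X)\le\rho_v(X')+3\delta_v/2\le4\max\{\rho_v(X'),\rho_v(X'')\}.\qedhere
\]
\end{proof}

\thmalgthree*
\begin{proof}
For each vertex $v$ of degree three, find $e_v$ as in Lemma~\ref{lem:split} by inspecting the eight subsets of $E_v$. For $X\subseteq E_v$, let $\alpha_v(X)$ be the minimum of $\rho_v(X')^2$ over the sets $X'$ that agree with $X$ on $E_v\setminus\{e_v\}$. Let $\beta_v(X)$ be the minimum of $\rho_v(X'')^2$ over the sets $X''$ that agree with $X$ on $\{e_v\}$. The lemma, and the fact that $X$ is a candidate in both minima, give
\[
\tfrac1{16}\,\rho_v(X)^2\le\alpha_v(X)+\beta_v(X)\le2\rho_v(X)^2 .
\]
Obtain $\widetilde R$ from $R$ by replacing $\rho_v^2$ with $\alpha_v+\beta_v$ at each vertex of degree three. Then $R(F)/16\le\widetilde R(F)\le2R(F)$ for all $F\subseteq E$.

Split each vertex $v$ of degree three into two vertices, one incident with $e_v$ and the other with the remaining two edges. The new graph has edge set $E$ and is a disjoint union of paths and cycles. The function $\beta_v$ depends only on whether $e_v$ is present, and $\alpha_v$ depends only on the other two edges. So $\widetilde R$ is a sum of terms, one for each vertex of the new graph, each depending only on the edges at that vertex. We minimise it by dynamic programming along each path, storing the best partial sum for each of the two states of the current edge. For a cycle we do the same after trying both states of one edge.

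Let $F$ be a minimiser of $\widetilde R$, and return the subgraph $H$ given by Lemma~\ref{lem:repair}. If $H^*$ is optimal, then
\[
P(H)\le2R(F)\le32\widetilde R(F)\le32\widetilde R(E(H^*))\le64R(E(H^*))\le192P(H^*).
\]
As $D(H^*)-D(H)\le n\ln3$, the error is at most $n\ln576$.
\end{proof}

\section{Discussion and Conclusions}\label{sec:conclusion}

Assuming P $\neq$ NP, the complexity of \CSO changes twice as the degree bound increases. Exact optimisation becomes intractable at degree three, even for planar graphs. At degree four, linear error also becomes intractable, and the best achievable error has leading term $2n\ln n$. This leading term is the same for all larger fixed degree bounds and for planar graphs, and it rises to $3n\ln n$ for arbitrary graphs.

The hard instances of Section~\ref{sec:four} contain long stretches along which the weights increase steadily. Our general algorithm does better when an optimal subgraph has small components: in the proof of Lemma~\ref{lem:energy}, and hence in Theorem~\ref{thm:alg}, the factor $nm$ can be replaced by the largest product of diameter and number of edges over those components. It would be useful to compare this algorithm with the heuristic of~\cite{LMP} on real data.

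One row of Table~\ref{tab:results} is not settled up to a constant factor. For planar graphs of maximum degree three we achieve error $7n$ and exclude error $n^{1-\eps}$, and we do not know whether error $\eps n$ is achievable in polynomial time for every fixed $\eps>0$. For general graphs of maximum degree three, the best coefficient of $n$ is also open.

\end{document}
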